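# The Cost of a Band Constraint in the Structured Total Least Squares Problem with Block Circulant Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The discrete Fourier transform (DFT) gives the global solution of the structured total least squares (STLS) problem with block circulant matrices. The optimal correction, however, generally has full support even when the data are short filters. We determine the cost of keeping it banded. Let the matrix and the right-hand sides be $d$-level block circulant with bandwidth $\ell$, let the corrections have bandwidth $L\ge2\ell$, and let the number of blocks tend to infinity. For arbitrary real or complex data, the band constraint raises the optimal value by at most $(\ell/L)^2$ times the squared norm of the data, up to a power of $\log(L/\ell)$ and a constant depending on $d$ and the block widths. The exponent 2 is optimal. For one right-hand side and complex corrections, a randomized algorithm attains the bound in expectation. For fixed data with a singular value gap at every frequency, and complex corrections, the cost is decided by the Chern numbers of the singular subspaces. It is exponentially small if they all vanish. Otherwise it is of exact order $L^{-q}$, where $q$ is the least dimension of a coordinate subtorus with a nonzero Chern number.

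**Key words.** structured total least squares, block circulant matrices, block Toeplitz operators, discrete Fourier transform, Chern numbers

**AMS subject classifications.** 65F20, 65T50, 41A25, 15A54

## 1. Introduction

The STLS approach to an overdetermined system $\mathbf{AX}\approx\mathbf B$ looks for the smallest corrections of $\mathbf A$ and $\mathbf B$ that have a prescribed structure and make the system consistent. The problem is nonconvex and is usually treated by local methods [12, 20]. Global methods include algebraic elimination for small instances [16] and a semidefinite relaxation that is exact at low noise [5]. Beck and Ben-Tal [3] showed that the block circulant structure is special: the DFT splits the problem into one singular value decomposition (SVD) per frequency.

In multichannel filtering and image restoration, a block circulant matrix usually represents a filter of finite length, so that most of its blocks are zero. The solution of [3] does not keep these zeros. If the correction must also have finite length, the frequencies are coupled again. For a large number of blocks one obtains the STLS problem for banded block Toeplitz operators, or equivalently the problem of a nearest matrix polynomial of lower rank [10].

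This paper asks how much of the global solution survives the band constraint. Let $M$ be the symbol of the augmented matrix $(\mathbf A,\mathbf B)$. It is a trigonometric polynomial of degree $\ell$ in $d$ variables, with $n$ columns from $\mathbf A$ and $s$ from $\mathbf B$. Let $e_L$ be the amount by which the optimal value with bandwidth $L$ exceeds the limiting DFT value. Our main result (Theorem 5.1) is that, over the real or the complex field and for all $L\ge2\ell$,

$$
e_L\le C(d,n,s)\Big(\frac{\ell}{L}\Big)^2\log^{6s+2}\Big(\frac L\ell\Big)\,\|M\|_{L^2}^2. \tag{1}
$$

No gap, genericity, or small-noise assumption is made, and the exponent 2 is optimal for every $d$. For $s=1$ and complex corrections, we give a randomized algorithm whose expected excess satisfies (1) with $\log^3$ and a constant depending only on $d$. Since the DFT value is a lower bound, this also bounds the distance of its objective value from the global optimum of the banded problem. The guarantee is additive, and it is informative only when $L/\ell$ is large. It does not solve the problem with $L=\ell$.

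Our second result (Theorem 6.1) concerns complex corrections and fixed data with $\sigma_n(M(\xi))>\sigma_{n+1}(M(\xi))$ at every frequency. Then $e_L$ either decays exponentially or has the exact order $L^{-q}$ for an even integer $q\le d$. A finite list of Chern numbers determines which case occurs.

Truncating the SVD at each frequency also underlies dynamic principal components [4]. Replacing it by a finite filter is the subject of the polynomial eigenvalue decomposition [13]. In one variable, analytic decompositions [2] and polynomial approximations of arbitrary accuracy [11] are available. Analytic singular values, however, lose their order at crossings, and in several variables the singular vectors need not be continuous. We know of no earlier bound such as (1) that is uniform in the data. Our Gaussian rounding step is in the spirit of semidefinite rounding [15]. Its useful feature here is that the rounded vector is analytic in the frequency, in a strip that does not depend on any gap.

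The second result has close relatives in solid state physics. Chern classes obstruct exponentially localized Wannier functions [17], and the optimal Sobolev regularity of Bloch frames in dimensions two and three is known [14]. Dubail and Read [7] and Read [19] proved that polynomially generated complex bundles on the torus are stably trivial. Lemma 6.2 is their argument. What Theorem 6.1 adds is matching upper and lower rates for the rank constrained problem, in every dimension and rank.

Section 2 formulates the problem, and section 3 develops the approximation tools. Sections 4 and 5 treat one and several right-hand sides. Section 6 treats data with a gap, and section 7 gives examples.

We write $\mathbb F$ for $\mathbb R$ or $\mathbb C$, and $\mathbf i=\sqrt{-1}$. The norms $\|\cdot\|$, $\|\cdot\|_2$, and $\|\cdot\|_*$ are the Frobenius (or Euclidean), spectral, and nuclear norms. Integrals of functions on $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$ use the normalized measure. The grid $(2\pi/J)\mathbb Z^d\subset\mathbb T^d$ is $\Gamma_J$. The trigonometric polynomials with frequencies $|j|_\infty\le L$ and coefficients over $\mathbb F$ form the set $\mathcal P_L$. A function is *conjugate symmetric* if $F(-\xi)=\overline{F(\xi)}$, that is, if its Fourier coefficients are real. Projectors are orthogonal, and an *isometry* is a matrix with orthonormal columns. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $d$.

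## 2. The banded STLS problem

### 2.1. Formulation

Let $m>n\ge1$ and $\ell\ge1$. We are given $A_j\in\mathbb F^{m\times n}$ and $B_j\in\mathbb F^{m\times s}$, $j\in\mathbb Z^d$, which vanish for $|j|_\infty>\ell$. Let $\mathbf A$ and $\mathbf B$ be the $d$-level block circulant matrices with these blocks and $N$ blocks per level. For $L\ge\ell$ consider

$$
\begin{array}{ll}
\inf & N^{-d}\left(\|\Delta\mathbf A\|^2+\|\Delta\mathbf B\|^2\right)\\
\text{subject to} & (\mathbf A-\Delta\mathbf A)\mathbf X=\mathbf B-\Delta\mathbf B,\\
& \Delta\mathbf A,\ \Delta\mathbf B\text{ block circulant over }\mathbb F,\\
& \Delta A_j=0,\ \Delta B_j=0\ \text{ for }|j|_\infty>L .
\end{array}\tag{2}
$$

For $d=s=1$ and without the last constraint, this is the problem of [3], with the right-hand side equal to $\sqrt N$ times the first column of $\mathbf B$.

The DFT components of $(\mathbf A,\mathbf B)$ are the values on $\Gamma_N$ of the symbol $M(\xi)=\sum_j(A_j,B_j)e^{-\mathbf ij\cdot\xi}$. Define

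$$
\tau_L=\min\{\|M-P\|_{L^2}^2:\ P\in\mathcal P_L,\ \operatorname{rank}P(\xi)\le n\ \ \forall\xi\},
$$

$$
\tau_\infty=\int\sum_{i>n}\sigma_i(M(\xi))^2\,d\xi,\qquad e_L=\tau_L-\tau_\infty\ge0.
$$

We call a polynomial $P$ in this minimum *feasible*. The value of the DFT solution is the Riemann sum of $\tau_\infty$ on $\Gamma_N$, so it tends to $\tau_\infty$.

**Lemma 2.1.** *If $N>2(n+1)L$, the value of (2) is $\tau_L$.*

*Proof.* Let $P$ be the symbol of the corrected data. The objective in (2) is $\|M-P\|_{L^2}^2$. The system is consistent exactly when, at every point of $\Gamma_N$, the first $n$ columns of $P$ span its range. In that case the minors of order $n+1$ vanish on $\Gamma_N$. Their degree is below $N/2$, so they vanish identically.

Conversely, if $P$ is feasible, then $PT$ has the spanning property for a generic constant matrix $T$ over $\mathbb F$. Let $T$ tend to $I$. ∎

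Throughout the paper, $r=L/\ell$ and $\nu=n+s$.

### 2.2. Three facts about matrices

For a Hermitian matrix $H$ with eigenvalues $\lambda_1\le\lambda_2\le\cdots$ and a projector $Z$ of rank $j$, put

$$
\Phi_j(H)=\lambda_1+\dots+\lambda_j,\qquad \delta(H,Z)=\operatorname{tr}(HZ)-\Phi_j(H)\ge0 .
$$

Thus $\tau_\infty=\int\Phi_s(M^*M)$. For a $p\times t$ matrix $V$ with $t\le p$, put

$$
\mathcal N(V)=\det(V^*V)\,I-V\operatorname{adj}(V^*V)V^*.
$$

**Lemma 2.2.** *The rank of $\mathcal N(V)$ is at most $p-t$. In particular, if $V\in\mathcal P_K$ is $\nu\times s$ and $\ell+2sK\le L$, then $P=M\mathcal N(V)$ is feasible. If $W(\xi)$ is an isometry and $\|V-W\|_2\le\omega\le C_0$, then pointwise*

$$
\|M-P\|^2\le\Phi_s(M^*M)+\delta(M^*M,WW^*)+C(s,C_0)\,\omega\|M\|^2 .
$$

*Proof.* We have $\mathcal N(V)V=0$. This gives the rank bound when $V$ has full rank, and by continuity in general. The inequality follows from $\mathcal N(W)=I-WW^*$ and $\|\mathcal N(V)-\mathcal N(W)\|_2\le C(s,C_0)\omega$. ∎

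**Lemma 2.3.** *Let $D=H-\lambda_1I$, $E_+=(H-\lambda_jI)_+^{1/2}$, and $E_-=(\lambda_jI-H)_+^{1/2}$. For every projector $Z$ of rank $j$ and every unitary $T$,*

$$
\delta(H,Z)=\operatorname{tr}E_+^2Z+\operatorname{tr}E_-^2(I-Z), \tag{3}
$$

$$
\delta(H,TZT^*)\le2\delta(H,Z)+16\|D^{1/2}(T-I)\|^2 . \tag{4}
$$

*Proof.* Identity (3) follows from $H-\lambda_jI=E_+^2-E_-^2$ and $\operatorname{tr}E_-^2=j\lambda_j-\Phi_j(H)$.

Both $E=E_+$ and $E=(\lambda_j-\lambda_1)^{1/2}I-E_-$ satisfy $E^2\preceq D$. Since $T-I$ is normal,

$$
\|(T-I)E\|=\|E(T-I)\|\le\|D^{1/2}(T-I)\|.
$$

Hence $\|E_\pm T-TE_\pm\|\le2\|D^{1/2}(T-I)\|$. Insert this into $\delta(H,TZT^*)=\|E_+TZ\|^2+\|E_-T(I-Z)\|^2$. ∎

**Lemma 2.4.** *Let $Y$ be a matrix with $\sigma_n(Y)>0$, let $\hat Y$ be its SVD truncation to rank $n$, and let $t=\sigma_{n+1}(Y)/\sigma_n(Y)$. If $\operatorname{rank}P\le n$, then*

$$
(1-t)\|P-\hat Y\|^2\le\|Y-P\|^2-\|Y-\hat Y\|^2\le(1+t)\|P-\hat Y\|^2 .
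$$

*Proof.* The case $t=0$ is trivial. Otherwise $\hat Y$ is a best rank $n$ approximation of both matrices $\hat Y\pm(Y-\hat Y)/t$. Comparing it with $P$ gives $2|\operatorname{Re}\langle Y-\hat Y,P-\hat Y\rangle|\le t\|P-\hat Y\|^2$. Now expand $\|Y-P\|^2$. ∎

## 3. Averaging and approximation on the torus

### 3.1. Averages of optimal projectors

**Lemma 3.1.** *For each integer $J\ge1$ there is an even positive trigonometric polynomial $k_J$, of degree at most $J/2$ and integral one, such that for $y\in[-\pi,\pi]^d$,*

$$
c\prod_i\frac{J}{(1+J|y_i|)^4}\le k_J(y)\le C\prod_i\frac{J}{(1+J|y_i|)^4},\qquad |\nabla k_J|\le CJk_J, \tag{5}
$$

$$
|k_J(y+\mathbf it)-k_J(y)|\le\tfrac12k_J(y)\qquad(t\in\mathbb R^d,\ |t|_\infty\le c_0/J). \tag{6}
$$

*Here $c_0=c_0(d)>0$. In particular, $\int|y|^2k_J\le CJ^{-2}$ and $ck_J\le k_{2J}\le Ck_J$.*

*Proof.* Let $\kappa(z)=\int_{-1}^1\big(\frac{\sin(z-t)}{z-t}\big)^4dt$. This even entire function has Fourier transform supported in $[-4,4]$. On the real line, $\kappa(x)\ge c(1+|x|)^{-4}$. For $|\operatorname{Im}z|\le1$ we have $|\kappa(z)|+|\kappa'(z)|\le C(1+|\operatorname{Re}z|)^{-4}$.

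For $d=1$, normalize $\sum_{p\in\mathbb Z}\kappa(J(y+2\pi p)/8)$ to have integral one. The degree bound follows from Poisson summation, and (5), (6) follow from the estimates on $\kappa$. For $d>1$ take the product over the coordinates. ∎

For $a\in\Gamma_J$ write $k_{J,a}(\xi)=J^{-d}k_J(\xi-a)$. These weights sum to one.

Optimal projectors can jump as the frequency moves. Nevertheless, using the projector of a nearby frequency costs only a second order amount on average.

**Lemma 3.2.** *Let $H=M^*M$, and let $Z(\xi)$ be measurable projectors of a fixed rank with $\delta(H(\xi),Z(\xi))=0$. For $y\in\mathbb R^d$ and $J>4\ell$,*

$$
\int\delta(H(\xi),Z(\xi+y))\,d\xi\le C\ell^2|y|^2\|M\|_{L^2}^2, \tag{7}
$$

$$
\int\sum_{a\in\Gamma_J}k_{J,a}(\xi)\,\delta(H(\xi),Z(a))\,d\xi\le C(\ell/J)^2\|M\|_{L^2}^2. \tag{8}
$$

*Proof.* Adding the nonnegative number $\delta(H(\eta),Z(\xi))$ gives

$$
\delta(H(\xi),Z(\eta))\le\operatorname{tr}\big[(H(\xi)-H(\eta))(Z(\eta)-Z(\xi))\big]. \tag{9}
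$$

With $\partial_y=y\cdot\nabla$, put

$$
H_y(\xi)=H(\xi+y)-2H(\xi)+H(\xi-y)=\int_{-1}^1(1-|t|)\,\partial_y^2H(\xi+ty)\,dt .
$$

We have $\|\partial_y^2H\|_*\le2\|M\|\|\partial_y^2M\|+2\|\partial_yM\|^2$. By Parseval's identity, the mean of $\|H_y\|_*$ over $\mathbb T^d$ is therefore at most $4\ell^2|y|_1^2\|M\|_{L^2}^2$. The same holds over $\Gamma_J$, because Parseval's identity for $M$ is valid on every translate of $\Gamma_J$.

For $\eta=\xi+y$, the right side of (9) integrates to $\int\operatorname{tr}(H_yZ)$. This proves (7).

Since $J/2+2\ell<J$, we have $\sum_ak_{J,a}(\xi)H(a)=(k_J*H)(\xi)$. By (9), the left side of (8) is at most the sum of the means of $\operatorname{tr}[(k_J*H-H)Z]$ over $\mathbb T^d$ and over $\Gamma_J$. Now use $k_J*H-H=\frac12\int k_J(y)H_y\,dy$. ∎

### 3.2. Approximation by trigonometric polynomials

Let $F_K(x)=\sum_{|j|<K}(1-|j|/K)e^{\mathbf ijx}\ge0$ be the Fejér kernel. In one variable, the discrete de la Vallée Poussin operator is

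$$
(\mathcal V_Kf)(x)=\frac1{3K}\sum_{b\in\Gamma_{3K}}f(b)\,(2F_{2K}-F_K)(x-b).
$$

It has norm at most 3, reproduces polynomials of degree $K$, produces polynomials of degree below $2K$, and preserves conjugate symmetry. In $d$ variables we apply it to each coordinate.

Favard's inequality [6, Chap. 7] states that a real periodic function is within $\frac\pi2K^{-p}\|f^{(p)}\|_\infty$ of a trigonometric polynomial of degree $K$. Applying it to linear functionals of $f$, one coordinate at a time, gives

$$
\sup\|f-\mathcal V_Kf\|\le CK^{-p}\max_i\sup\|\partial_i^pf\|. \tag{10}
$$

The constant is independent of $p$ and of the size of $f$.

**Lemma 3.3.** *Let $r\ge2$, and let $Q$ be a trigonometric polynomial that is Hermitian on $\mathbb T^d$. Suppose that for $|\operatorname{Im}\zeta|_\infty\le c_0/J$,*

$$
\tfrac12(Q(\zeta)+Q(\zeta)^*)\succeq r^{-2}I,\qquad\|Q(\zeta)\|_2\le2 .
$$

*For any $g\ne0$, let $u=Q^{1/2}g/(g^*Qg)^{1/2}$. There is $C_1=C_1(d)$ such that $\sup\|u-\mathcal V_Ku\|\le Cr^{-3}$ whenever $K\ge C_1J\log r$.*

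*Proof.* In the strip, $\|(Q+tI)^{-1}\|_2\le1/t$ for $t>0$. Hence $\|Q(Q+tI)^{-1}\|_2\le\min\{2,2/t\}$, and

$$
Q^{1/2}=\frac1\pi\int_0^\infty Q(Q+tI)^{-1}t^{-1/2}\,dt
$$

is holomorphic with spectral norm below 3. Also $\operatorname{Re}g^*Qg\ge r^{-2}\|g\|^2$. Thus $u$ is holomorphic in the strip and $\|u\|\le3r$ there. Cauchy's estimate gives $\|\partial_i^pu\|\le3r(pJ/c_0)^p$ on $\mathbb T^d$. Apply (10) with $p=\lceil4\log r\rceil$, choosing $C_1$ so that $K\ge epJ/c_0$. ∎

**Lemma 3.4.** *Let $\rho\ge0$ be Lipschitz on $\mathbb T^d$ and positive almost everywhere. Let $W$ be smooth where $\rho>0$, with $\|\partial^\alpha W\|\le C_0\rho^{-|\alpha|}$ for $|\alpha|\le p$. For each $K\ge1$ there is a trigonometric polynomial $V$ of degree at most $K$ with*

$$
\|V-W\|\le C\min\{1,(K\rho)^{-p}\}.
$$

*Here $C$ depends on $d$, $p$, $C_0$, and the Lipschitz constant. If $W$ is conjugate symmetric, so is $V$.*

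*Proof.* Let $\phi$ be a real even Schwartz function whose Fourier transform is supported in $[-1,1]^d$ and equals one near the origin. Put $V(\xi)=\int_{\mathbb R^d}\phi(y)W(\xi+y/K)\,dy$. This is a bounded polynomial of degree at most $K$.

The Taylor polynomial of degree $p-1$ of $W$ at $\xi$ differs from $W(\xi+y)$ by at most $C(|y|/\rho(\xi))^p$. For $|y|\le c\rho(\xi)$ this is Taylor's theorem, and for larger $y$ each term obeys the bound separately. All moments of $\phi$ of positive order vanish, and the claim follows. ∎

## 4. STLS in the case of one right-hand side

### 4.1. The algorithm

Let $s=1$, $\mathbb F=\mathbb C$, and $r\ge2$. The algorithm starts with the SVDs of [3] on a coarse grid. It assembles them through their projectors, which do not depend on the phases of the singular vectors.

**Algorithm BANDED-BCTLS.**

**Input:** $M\in\mathcal P_\ell$ and $L\ge2\ell$.

**Output:** A feasible symbol $P\in\mathcal P_L$.

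1. Set $K=\lfloor(L-\ell)/4\rfloor$ and $J=\lfloor K/(C_1\log r)\rfloor$. If $J\le4\ell$, return $P=0$.
2. For each $a\in\Gamma_J$, compute a unit right singular vector $w_a$ of $M(a)$ for the singular value $\sigma_{n+1}$.
3. Form $Q(\xi)=\sum_ak_{J,a}(\xi)\,w_aw_a^*+r^{-2}I$.
4. Draw one standard complex Gaussian vector $g\in\mathbb C^{n+1}$. Evaluate $u=Q^{1/2}g/(g^*Qg)^{1/2}$ on $\Gamma_{3K}$, and compute $v=\mathcal V_Ku$.
5. Return $P=M(\|v\|^2I-vv^*)$.

**Theorem 4.1.** *For $s=1$, $\mathbb F=\mathbb C$, and $r\ge2$, the output is feasible and satisfies*

$$
\tau_\infty\le\tau_L\le\mathbb E\|M-P\|_{L^2}^2\le\tau_\infty+C\,\frac{\log^3r}{r^2}\,\|M\|_{L^2}^2 ,
$$

*where $C$ depends only on $d$.*

*Proof.* If $J\le4\ell$, then $r$ is bounded by a constant and the claim is trivial. Otherwise, feasibility follows from Lemma 2.2. By (6), in the strip of Lemma 3.3 the weights $k_{J,a}(\zeta)$ have positive real parts, and their moduli sum to at most $3/2$. Therefore $\|u-v\|\le Cr^{-3}$ for every $g\neq0$.

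Let $H=M^*M$ and $D=H-\lambda_1I$. By Lemma 2.2 it remains to bound $\mathbb E\int u^*Du$. Fix $\xi$ and use an eigenbasis of $Q(\xi)$. The eigenvalues satisfy $q_i\ge r^{-2}$ and $\sum q_i\ge1$. The variables $|g_i|^2$ are independent and exponential, so

$$
\mathbb E\frac{|g_i|^2}{g^*Qg}=\int_0^\infty\frac{dt}{(1+tq_i)\prod_j(1+tq_j)}\le\int_0^\infty\frac{dt}{(1+tr^{-2})(1+t)}\le3\log r .
$$

The terms $\bar g_ig_j/g^*Qg$ with $i\ne j$ have mean zero. Consequently,

$$
\mathbb E\,u^*Du\le3\log r\,\operatorname{tr}(DQ)\le3\log r\Big(\sum_ak_{J,a}\,\delta(H,w_aw_a^*)+r^{-2}\|M\|^2\Big).
$$

Integrate, and use (8) and $\ell/J\le Cr^{-1}\log r$. ∎

**Computational complexity of Algorithm BANDED-BCTLS.** The algorithm performs $O(L^d)$ SVDs and Hermitian eigenvalue decompositions, and $O(mn)$ scalar fast Fourier transforms of size $O(L^d)$. For fixed $d$, counting $O(mn^2)$ operations per decomposition, the total is $O(L^dmn(n+\log L))$.

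### 4.2. Optimality of the exponent

**Theorem 4.2.** *Let $m=2$, $n=s=1$, and $M(\xi)=\operatorname{diag}(2+\cos\ell\xi_1,\,2-\cos\ell\xi_1)$. For every $d$, either field, and all $L\ge\ell$, we have $e_L\ge cr^{-2}\|M\|_{L^2}^2$.*

*Proof.* Put $\theta=\ell\xi_1+\pi/2$ and $f=\sin\theta=\cos\ell\xi_1$. The SVD truncation $\hat M$ satisfies $\hat M_{11}-\hat M_{22}=f+2\operatorname{sgn}f$, and $1-\sigma_2/\sigma_1\ge\frac23|f|$. For an optimal $P$, Lemma 2.4 gives

$$
e_L\ge\tfrac43\int|f|\,|p-\operatorname{sgn}f|^2,\qquad p=\tfrac12(P_{11}-P_{22}-f)\in\mathcal P_L .
$$

Let $K=\lfloor r\rfloor$ and $\psi=F_K(\theta)\cos((2K+2)\theta)$. All frequencies of $f\psi$ in $\xi_1$ exceed $L$ in modulus, so $\int pf\psi=0$. By the Cauchy–Schwarz inequality,

$$
e_L\ge\tfrac43\Big(\int|f|\psi\Big)^2\Big/\int|f|\psi^2 .
$$

The denominator is bounded, since $F_K(\theta)\le C\min\{K,1/(K\theta^2)\}$ for $|\theta|\le\pi$.

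The function $\psi$ is a nonnegative combination of the $\cos j\theta$ with $K+3\le j\le4K$. Its coefficients with even $j$ sum to $(\psi(0)+\psi(\pi))/2\ge K/2$. Moreover, $\int|\sin\theta|\cos j\theta$ equals $-2/(\pi(j^2-1))$ for even $j$ and zero for odd $j$. Hence $|\int|f|\psi|\ge1/(16\pi K)$. Finally, $\|M\|_{L^2}^2=9$. ∎

## 5. STLS in the case of several right-hand sides

In this section constants may depend on $d$, $n$, and $s$.

**Theorem 5.1.** *Let $\mathbb F=\mathbb R$ or $\mathbb C$. For every $M\in\mathcal P_\ell$ and every $L\ge2\ell$,*

$$
e_L\le C\,r^{-2}\log^{6s+2}r\;\|M\|_{L^2}^2 .
$$

We may assume that $\|M\|_{L^2}=1$ and that $r$ exceeds a large constant. We construct $s$ null vectors one at a time. The difficulty is that removing a rapidly varying null vector can make the remaining problem vary rapidly as well. We therefore build the deflating unitary matrix scale by scale, so that its rapid variation takes place in directions of small cost.

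### 5.1. Deflation

Suppose first that $\mathbb F=\mathbb C$ or $d\ge2$. In the real case all fields of matrices below are conjugate symmetric. This is achieved by making measurable choices on $\{0<\xi_1<\pi\}$ and reflecting them.

Let $\rho=1$ in the complex case, and $\rho=(\sum_i\sin^2\xi_i)^{1/2}$ in the real case. Put $\omega_t=\min\{1,t/\rho\}^2$. Then

$$
\int\omega_t\|M\|^2\le C\ell^2t^2\log r\qquad(t\ge1/L). \tag{11}
$$

Where $\rho\ge1/\ell$, this follows from $\omega_t\le\ell^2t^2$. Elsewhere use $\|M(\xi)\|^2\le(2\ell+1)^d$ and polar coordinates at the zeros of $\rho$. This is where $d\ge2$ is needed.

Fix $J=2^b\ell\le L$ with an integer $b\ge1$. Call a function $F$ with $\|F\|_2\le1$ *admissible* if there is $V\in\mathcal P_K$ with

$$
K\le CJ\log^3r,\qquad\|F-V\|\le C(r^{-2}+\omega_{1/J}).
$$

A product of a bounded number of admissible functions is admissible, with larger constants.

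**Lemma 5.2.** *Let $1\le t<\nu'\le\nu$ and $\beta\ge\ell^2$. Let $H$ be a random field of positive semidefinite matrices of order $\nu'$ with $\operatorname{tr}H\le\|M\|^2$. Let $Z_1,\dots,Z_t$ be random fields of projectors of ranks $1,\dots,t$ such that*

$$
\mathbb E\int\delta(H(\xi),Z_j(\xi+y))\,d\xi\le\beta(|y|+1/J)^2\qquad\forall y,\ \forall j. \tag{12}
$$

*Then there is a random field $W$ of $\nu'\times t$ isometries, admissible with nonrandom constants, such that*

$$
\mathbb E\int\delta(H,WW^*)\le C\beta J^{-2}\log^{6t-4}r.
$$

*Proof.* We use induction on $t$.

*Step 1: a random change of basis.* We choose a unitary field $G$, independent of $H$ and the $Z_j$. In the complex case, $G$ is a constant Haar distributed matrix. In the real case,

$$
G(\xi)=\exp\Big(X_0+\mathbf i\sum_{i=1}^d\frac{\sin\xi_i}{\rho(\xi)}X_i\Big).
$$

Here $X_0$ is real skew-symmetric, $X_1,\dots,X_d$ are real symmetric, and the tuple is uniform in the Euclidean unit ball.

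For fixed $\xi$, the exponent is the image of this tuple under an orthogonal projection onto a copy of the skew-Hermitian matrices. It has bounded density and norm at most one. On that ball the exponential map is injective with nonsingular derivative. Thus in both cases $G(\xi)$ has uniformly bounded density with respect to Haar measure. Under Haar measure, $|w^*Ge_1|^2$ has density at most $\nu'-1$ for each unit vector $w$. Hence

$$
\mathbb E\,\big(|w^*G(\xi)e_1|^2+r^{-2}\big)^{-1}\le C\log r . \tag{13}
$$

We also have $\|G(\xi)-G(\xi+y)\|^2\le C\omega_{|y|}(\xi)$, and $G$ is admissible by Lemma 3.4 with $p=2$.

Define

$$
\Delta_j(\xi,y)=2\delta(H(\xi),Z_j(\xi+y))+C\omega_{|y|}(\xi)\|M(\xi)\|^2 ,
$$

which does not depend on $G$. Now replace $H$ by $G^*HG$ and $Z_j$ by $G^*Z_jG$. It suffices to construct $W$ for the new fields and multiply it by $G$. By (4), (11), and (12), the new fields satisfy

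$$
\delta(H(\xi),Z_j(\xi+y))\le\Delta_j(\xi,y),\qquad\mathbb E\int\Delta_j(\xi,y)\,d\xi\le C\beta\log r\,(|y|+1/J)^2. \tag{14}
$$

*Step 2: a null vector at every scale.* Put $Q_0=I$ and

$$
Q_i=k_{2^i\ell}*Z_1+4^{-i}I\qquad(i=1,\dots,b).
$$

Extend $Q_\theta$ to $\theta\in[0,b]$ by linear interpolation. Write $J_\theta=2^\theta\ell$ and $D=H-\lambda_1I$, and define

$$
u_\theta=\frac{Q_\theta^{1/2}e_1}{(e_1^*Q_\theta e_1)^{1/2}},\qquad\mu_\theta(\xi,\eta)^2=\frac{\operatorname{tr}(D(\xi)Q_\theta(\eta))}{e_1^*Q_\theta(\eta)e_1}.
$$

By (14), the numerator of $\mu_\theta^2$ is at most a kernel average of $\Delta_1$ plus $C4^{-\theta}\|M(\xi)\|^2$. This majorant does not depend on $G$. By (13) and Jensen's inequality, the reciprocal of the denominator has expectation at most $C\log r$ over $G$. The second moment bound of Lemma 3.1 now gives

$$
\Big(\mathbb E\int\mu_\theta(\xi,\xi+y)^2\,d\xi\Big)^{1/2}\le C\sqrt\beta\,\log r\,(|y|+1/J_\theta). \tag{15}
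$$

We next bound derivatives. Suppose that a path of positive definite matrices satisfies $\pm\dot Q\preceq\gamma Q$. Let $S=Q^{1/2}$ have eigenvalues $s_i$, and put $Y=S^{-1}\dot QS^{-1}$. In an eigenbasis,

$$
\dot S_{ij}=\frac{s_is_j}{s_i+s_j}Y_{ij}.
$$

Therefore $\|\dot SS^{-1}\|=\|S^{-1}\dot S\|\le\|Y\|\le\sqrt\nu\,\gamma$. For $u=Se_1/\|Se_1\|$, a fixed $D\succeq0$, and $\mu=\|D^{1/2}S\|/\|Se_1\|$, it follows that

$$
\|\dot u\|\le C\gamma,\qquad\|D^{1/2}u\|\le\mu,\qquad\|D^{1/2}\dot u\|\le C\gamma\mu . \tag{16}
$$

By (5), this applies to $\partial_\theta Q_\theta$ with $\gamma=C$, and to $\partial_yQ_\theta$ with $\gamma=CJ_\theta|y|$.

*Step 3: the deflating matrix.* By (16) there are nonrandom points $0=\theta_0<\dots<\theta_p=b$, with spacing at most one and $p\le C\log r$, such that consecutive vectors $u_{\theta_i}$ differ by at most $1/2$. Abbreviate the subscript $\theta_i$ by $i$. The Householder matrix

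$$
R_i=I-\frac{(u_{i-1}+u_i)(u_{i-1}+u_i)^*}{1+u_i^*u_{i-1}}
$$

is unitary and maps $u_{i-1}$ to $-u_i$. Thus $U=R_p\cdots R_1$ has first column $\pm u_p$.

The field $U$ is admissible. Indeed, by (6) and Lemma 3.3, each $u_i$ is within $Cr^{-3}$ of a polynomial of degree $CJ\log r$. For $z=u_i^*u_{i-1}$ we have $|1-z|\le\frac12$, so $C\log r$ terms of

$$
\frac1{1+z}=\frac12\sum_{j\ge0}\Big(\frac{1-z}2\Big)^j
$$

give the same accuracy. Each $R_i$ is therefore within $Cr^{-3}$ of a polynomial of degree $CJ\log^2r$, and there are $p\le C\log r$ factors.

We claim that

$$
\mathbb E\int\|D(\xi)^{1/2}(U(\xi)-U(\xi+y))\|^2\,d\xi\le C\beta|y|^2\log^6r . \tag{17}
$$

Fix $D=D(\xi)$, and let a dot denote the derivative along $\eta=\xi+xy$, $0\le x\le1$. Since $Q_{i-1}$ and $Q_i$ are comparable, so are $\mu_{i-1}$ and $\mu_i$. By (16),

$$
\|D^{1/2}(R_i-I)\|\le C\mu_i,\qquad\|\dot R_i\|\le CJ_i|y|,\qquad\|D^{1/2}\dot R_i\|\le CJ_i|y|\mu_i .
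$$

The function $R\mapsto\|D^{1/2}(R-I)\|$ is subadditive on products of unitary matrices. Write $U=U_+U_-$, where $U_-$ collects the factors with $J_i|y|\le1$. Then

$$
\|D^{1/2}(U_+-I)\|\le C\sum_{J_i|y|>1}\mu_i,\qquad\|D^{1/2}\dot U_-\|\le C\sum_{i\le j,\ J_j|y|\le1}J_i|y|\,\mu_j .
$$

By (15), for every $x$, each summand has norm at most $C\sqrt\beta\,|y|\log r$ in $L^2(d\xi\,d\mathbb P)$. Each sum has at most $p^2$ terms. Use the first estimate at $x=0$ and $x=1$, and integrate the second over $x$. This proves (17).

*Step 4: induction.* Write $U=(u,U')$. By (15) and (16),

$$
\mathbb E\int u^*Du\le C\beta J^{-2}\log^2r. \tag{18}
$$

This proves the lemma for $t=1$.

For $t>1$ let $H'=U'^*HU'$, so that $\operatorname{tr}H'\le\|M\|^2$. For $2\le j\le t$, let $Z'_{j-1}(\eta)$ project onto a $(j-1)$-dimensional subspace of $\{z:U'(\eta)z\in\operatorname{Range}Z_j(\eta)\}$. Put $T=U(\xi)U(\eta)^*$. Then $TZ_j(\eta)T^*-U'(\xi)Z'_{j-1}(\eta)U'(\xi)^*$ is a projector of rank one, and hence

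$$
\operatorname{tr}\big(H'(\xi)Z'_{j-1}(\eta)\big)\le\operatorname{tr}\big(H(\xi)TZ_j(\eta)T^*\big)-\lambda_1(\xi). \tag{19}
$$

Also $\Phi_{j-1}(H')\ge\Phi_j(H)-u^*Hu$. Therefore

$$
\delta(H'(\xi),Z'_{j-1}(\eta))\le\delta(H(\xi),TZ_j(\eta)T^*)+(u^*Du)(\xi).
$$

By (4), (14), (17), and (18), the primed fields satisfy (12) with $C\beta\log^6r$ in place of $\beta$.

Let $W'$ be given by the induction hypothesis. The field $W=(u,U'W')$ is admissible. Taking $\eta=\xi$ and $j=t$ in (19) bounds $\Phi_{t-1}(H')$, and gives

$$
\delta(H,WW^*)\le u^*Du+\delta(H,Z_t)+\delta(H',W'W'^*).
$$

The required estimate follows from (18), (14), and the induction hypothesis. ∎

*Proof of Theorem 5.1 for $\mathbb F=\mathbb C$ or $d\ge2$.* By (7), the optimal projectors of $H=M^*M$ satisfy (12) with $\beta=C\ell^2$ and $t=s$. Choose $J=2^b\ell$ within a factor of two of $cL/\log^3r$, where $c$ is so small that the admissible degree $K$ satisfies $\ell+2sK\le L$. Lemmas 5.2 and 2.2 and inequality (11) give

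$$
e_L\le C(\ell/J)^2\log^{6s-4}r+Cr^{-2}+C(\ell/J)^2\log r\le Cr^{-2}\log^{6s+2}r.\qquad∎
$$

### 5.2. The real case with one level

*Proof of Theorem 5.1 for $\mathbb F=\mathbb R$ and $d=1$.* We first join two $\nu\times s$ isometries $W_0,W_1$ by a path. Take an SVD $W_0^*W_1=U_0\cos\Theta\,U_1^*$ with angles in $[0,\pi/2]$. Put $Y=W_0U_0$ and write $W_1U_1=Y\cos\Theta+Y'\sin\Theta$. The columns of $Y'$ belonging to nonzero angles are orthonormal and orthogonal to $Y$, and we set the others to zero. Write $U_1=U_0e^{\mathbf iS}$ with $S$ Hermitian and $\|S\|_2\le\pi$. Define

$$
W_t=(Y\cos t\Theta+Y'\sin t\Theta)\,e^{-\mathbf itS}U_0^*,\qquad Z_t=W_tW_t^* .
$$

In each plane of rotation, the moving unit vector is $\alpha y(0)+\alpha'y(1)$ with $\alpha,\alpha'\ge0$. The angle is at most $\pi/2$, so $\alpha^2+\alpha'^2\le1$. The same relation holds for its normal in that plane. By the Cauchy–Schwarz inequality,

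$$
Z_t\preceq Z_0+Z_1,\qquad I-Z_t\preceq(I-Z_0)+(I-Z_1).
$$

Hence (3) gives $\delta(H,Z_t)\le\delta(H,Z_0)+\delta(H,Z_1)$ for every $H$.

Now let $H=M^*M$, and let $J>4\ell$ be even. At the points of $\Gamma_J\cap[0,\pi]$ choose isometries onto optimal $s$-dimensional subspaces, real ones at $0$ and $\pi$. Join neighbors by the paths above. Parametrize each path by a fixed step function $\psi:[0,1]\to[0,1]$ that is constant near the endpoints and satisfies $|\psi^{(p)}|\le C^p(p!)^2$. Extend the result $W$ by conjugate symmetry.

By (5) and (8), $\int\delta(H,WW^*)\le C(\ell/J)^2$. The $p$th derivative of each path $W_t$ is bounded by $C^p$, so Faà di Bruno's formula gives $\|W^{(p)}\|\le(CJp^2)^p$. Choose $K=\lfloor(L-\ell)/(4s)\rfloor$, $p=\lceil2\log r\rceil$, and $J$ within a factor of two of $cK/p^2$ with $c$ small. Then (10) gives $\|W-\mathcal V_KW\|\le Cr^{-2}$. Lemma 2.2 yields $e_L\le Cr^{-2}\log^4r$. ∎

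## 6. STLS in the case of a singular value gap

In this section $\mathbb F=\mathbb C$, constants may depend on $M$, and

$$
\sigma_n(M(\xi))>\sigma_{n+1}(M(\xi))\qquad\forall\xi\in\mathbb T^d. \tag{20}
$$

The optimal projector $Z(\xi)$ of rank $s$ is then unique and real analytic. The DFT solution is $\hat M=M(I-Z)$. The ranges of $Z$ form a vector bundle $\mathcal E$ on $\mathbb T^d$.

For $I\subset\{1,\dots,d\}$ with $|I|=2j>0$, let $\mathbb T_I=\{\xi:\xi_i=0\text{ for }i\notin I\}$. The *Chern number*

$$
\operatorname{ch}_I=\frac1{j!}\Big(\frac{\mathbf i}{2\pi}\Big)^j\int_{\mathbb T_I}\operatorname{tr}\big(Z\,(dZ)^{2j}\big)
$$

is the value of the Chern character of $\mathcal E$ on $\mathbb T_I$. It is unchanged when $\mathbb T_I$ is translated. Let $q$ be the least $|I|$ with $\operatorname{ch}_I\neq0$, and let $q=\infty$ if there is no such $I$.

**Theorem 6.1.** *Assume (20) and $\mathbb F=\mathbb C$. There are $c,C>0$, depending on $M$, such that for all $L\ge\ell$:*

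1. *If $q=\infty$, then $e_L\le Ce^{-cL}$.*
2. *If $q<\infty$, then $cL^{-q}\le e_L\le CL^{-q}$.*

We use two classical results.

* Every finitely generated module over a polynomial ring over $\mathbb C$ has a finite resolution by finitely generated free modules (Hilbert's syzygy theorem [8]). By localization, the same holds for Laurent polynomials.
* On a finite CW complex with torsion-free integral cohomology, the Chern character is injective on K-theory [1]. Hence a bundle whose Chern character vanishes in positive degrees becomes trivial after a trivial bundle is added.

### 6.1. The lower bound

**Lemma 6.2** (cf. [7, 19]). *If a trigonometric polynomial matrix $P$ has constant rank on a torus, then all Chern numbers of the bundle $\ker P$ vanish.*

*Proof.* Let $\mathcal R$ be the ring of Laurent polynomials. Resolving the kernel of $P$ gives an exact sequence

$$
0\to\mathcal R^{n_p}\to\dots\to\mathcal R^{n_2}\to\mathcal R^{n_1}\xrightarrow{P}\mathcal R^{n_0}\to\operatorname{coker}P\to0 .
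$$

Localize at a point of the torus. Some minor of order $\operatorname{rank}P$ is a unit there, and all larger minors vanish identically. Thus the localized cokernel is free. The sequence therefore splits, and it remains exact after evaluation at that point.

Consequently, the bundle $\ker P$ has a finite resolution by trivial bundles. The Chern character is additive on exact sequences, which proves the lemma. ∎

**Lemma 6.3.** *Let $F$ be a continuous matrix function with kernel $\mathcal E$ and $\sigma_n(F)\ge\sigma>0$. Suppose that $\operatorname{ch}_I\ne0$. Then for every feasible $P$, of any degree, each translate of $\mathbb T_I$ contains a point where $\|P-F\|_2\ge\sigma$.*

*Proof.* Otherwise $P$ is injective on $\mathcal E^\perp$ along some translate. There it has constant rank $n$, and $\ker P$ is a complement of $\mathcal E^\perp$. So $\ker P$ is isomorphic to $\mathcal E$ on the translate, contrary to Lemma 6.2. ∎

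*Proof of the lower bound in Theorem 6.1.* Let $|I|=q$ with $\operatorname{ch}_I\ne0$, and let $P$ be optimal. Put $\sigma=\min\sigma_n(M)$ and $\gamma=\min(1-\sigma_{n+1}(M)/\sigma_n(M))$. Let $S_L$ be the Fourier partial sum of $\hat M$ of degree $L$. For large $L$ we have $\|S_L-\hat M\|_2\le\sigma/2$ everywhere.

By Lemma 6.3, $\|P-S_L\|\ge\sigma/2$ somewhere on each translate of $\mathbb T_I$. On that translate, $P-S_L$ has at most $(2L+1)^q$ Fourier coefficients. By the Cauchy–Schwarz inequality its mean square there is at least $\sigma^2/(4(2L+1)^q)$. Averaging over the translates and using Lemma 2.4, we obtain

$$
e_L\ge\gamma\|P-\hat M\|_{L^2}^2\ge\gamma\|P-S_L\|_{L^2}^2\ge\frac{\gamma\sigma^2}{4(2L+1)^q}.
$$

Smaller $L$ are covered because $e_L$ is nonincreasing. ∎

### 6.2. The upper bounds

*Proof of the upper bounds in Theorem 6.1.* Let $X$ be the union of the coordinate subtori of dimension less than $q$. Thus $X=\mathbb T^d$ if $q=\infty$. The homology of $X$ is free, with these subtori as a basis. Hence $\mathcal E\oplus\mathbb C^t$ is trivial on $X$ for some $t$.

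Approximate a continuous frame on $X$ by a trigonometric polynomial, multiply by $Z\oplus I_t$, and orthonormalize. This gives a real analytic field $W_0$ of isometries near $X$, with $W_0W_0^*=Z\oplus I_t$.

Suppose that $W$ is an isometry with $WW^*=Z\oplus I_t$ almost everywhere, and that $V\in\mathcal P_K$ has the same size and $\|V\|\le C$. The matrix $\mathcal N(V)$ has rank at most $n$, and $\mathcal N(W)=(I-Z)\oplus0$. Let $P$ be $M$ times the leading $\nu\times\nu$ block of $\mathcal N(V)$. If $\ell+2(s+t)K\le L$, then $P$ is feasible, and Lemma 2.4 gives

$$
e_L\le2\|P-\hat M\|_{L^2}^2\le C\|V-W\|_{L^2}^2. \tag{21}
$$

If $q=\infty$, take $W=W_0$ and let $V$ be its Fourier partial sum. The convergence is exponential, which proves part 1.

Let $q<\infty$. We extend the frame by a smooth version of the projection onto a skeleton used in [9]. For $\xi\in[0,2\pi]^d$ put $x_i=\cos(\xi_i/2)$ and

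$$
\rho=\Big(\sum_{|I|=q}\Big(\sum_{i\in I}x_i^2\Big)^{-1}\Big)^{-1/2}.
$$

This periodic Lipschitz function is comparable to $\min_{|I|=q}(\sum_{i\in I}x_i^2)^{1/2}$ and does not exceed it. It satisfies $|\partial^\alpha\rho|\le C_\alpha\rho^{1-|\alpha|}$. The set $\{\rho\le\varepsilon\}$ has measure at most $C\varepsilon^q$.

Let $\chi$ be smooth, equal to 1 on $(-\infty,-\frac12]$ and to 0 on $[\frac12,\infty)$. Where $\rho>0$, define

$$
\Psi_i(\xi)=2\pi\chi(\sqrt q\,x_i/\rho),\qquad\Psi(\xi+2\pi j)=\Psi(\xi)+2\pi j\quad(j\in\mathbb Z^d).
$$

Since $\rho\le\sqrt q$, the function $\Psi_i$ is constant near the faces $\xi_i\in2\pi\mathbb Z$. Thus $\Psi$ is smooth, and $|\partial^\alpha\Psi|\le C_\alpha\rho^{-|\alpha|}$ for $|\alpha|\ge1$. At most $q-1$ indices satisfy $|x_i|<\rho/\sqrt q$. Therefore $\Psi(\xi)\in X$ modulo $2\pi$.

Let $T(\xi,\eta)$ be obtained by solving $\dot T=[\dot Z,Z]T$, starting from $I$, along the segment from $\eta$ to $\xi$ in $\mathbb R^d$. It is unitary, smooth in $(\xi,\eta)$, and satisfies $TZ(\eta)T^*=Z(\xi)$. The periodic function

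$$
W(\xi)=\big(T(\xi,\Psi(\xi))\oplus I_t\big)\,W_0(\Psi(\xi))
$$

then satisfies $WW^*=Z\oplus I_t$ and $\|\partial^\alpha W\|\le C_\alpha\rho^{-|\alpha|}$. Lemma 3.4 with $p=q$ gives $V\in\mathcal P_K$ with

$$
\|V-W\|_{L^2}^2\le C\int\min\{1,(K\rho)^{-2q}\}\le CK^{-q}.
$$

Insert this into (21) with $K$ proportional to $L$. ∎

*Remarks.*

1. The solvability condition of [3] is $\sigma_n(A(\xi))>\sigma_{n+1}(M(\xi))$ on $\Gamma_N$, where $A(\xi)$ is the symbol of $\mathbf A$. If it holds on all of $\mathbb T^d$, then (20) holds and the last $s$ coordinates trivialize $\mathcal E$. The convergence is then exponential. A nonzero Chern number thus forces this condition to fail at some frequency, although that frequency need not lie on the grid.
2. For real data, conjugate symmetry gives $\operatorname{ch}_I=0$ when $|I|=2$, so $q\ge4$. The lower bound of Theorem 6.1 holds a fortiori for real corrections. We have not determined the exact rates for real corrections under (20).

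## 7. Examples

**Every even exponent occurs.** Let $2j\le d$, and let $\Sigma_0,\dots,\Sigma_{2j}$ be anticommuting Hermitian unitary matrices of order $2^j$. For $j=1$ these are the Pauli matrices. Following the standard lattice Dirac model [18], put

$$
h_0=1-2j+\sum_{i=1}^{2j}\cos\xi_i,\qquad h_i=\sin\xi_i\quad(1\le i\le2j),\qquad M=6jI+\sum_{i=0}^{2j}h_i\Sigma_i .
$$

Then $0<|h|<6j$, and the singular values are $6j\pm|h|$. So (20) holds with $\ell=1$ and $n=s=2^{j-1}$.

The map $h/|h|:\mathbb T^{2j}\to S^{2j}$ takes the value $(1,0,\dots,0)$ only at the origin, which is a regular point. Its degree is therefore $\pm1$. The bundle $\mathcal E$ is the pullback of the Bott bundle on $S^{2j}$. In positive degrees, the Chern character of the Bott bundle is $\pm1$ in degree $2j$ and zero otherwise. Hence $q=2j$, and $e_L$ has exact order $L^{-2j}$. Chern numbers are homotopy invariants, so the same is true for all sufficiently close data.

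**The additive bound cannot be made relative.** Take $d=2$ and $j=1$ above. Let the new data $M^{(\ell)}$ be the Fourier partial sum of degree $\ell$ of the analytic rank one projector $I-Z$. Their DFT value satisfies $\tau_\infty\le Ce^{-c\ell}$.

For large $\ell$, Lemma 6.3 with $F=I-Z$ shows that every feasible $P$ satisfies $\sup\|M^{(\ell)}-P\|_2\ge\frac12$. Consequently,

$$
\tau_L\ge\frac1{4(2L+1)^2}\qquad\text{for all }L\ge\ell .
$$

For these complex data on two levels, coming within any fixed factor of the DFT value requires a bandwidth exponential in $\ell$.
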